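\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\def\eps{\varepsilon}
\def\S{\mathcal{S}}
\def\U{\mathcal{U}}
\def\E{\mathcal{E}}
\def\G{\mathcal{G}}
\def\tO{\widetilde{O}}
\DeclareMathOperator{\Est}{Est}

\newtheorem{thm}{Theorem}

\begin{document}

\title{PageRank and discounted MDPs can be optimized in time\\
$\tO(\text{size}+\text{choices}\times\text{horizon})$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\setlength{\parindent}{0pt}
\setlength{\parskip}{1ex plus 0.5ex minus 0.2ex}

\begin{abstract}
\noindent Consider a discounted Markov Decision Process (MDP) with $N$ non-zero transitions, $m$ actions in total, costs in $[0,1]$ and horizon $H=1/(1-\gamma)$. We give a randomized algorithm that finds an $\eps$-optimal policy in $\tO(N+mH)$ arithmetic operations, with polylogarithmic dependence on $1/\eps$. The best previous bound of this form was $\tO(N+mH^2)$. Our bound is nearly linear as soon as the horizon is at most the average number of successors of an action.

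If transitions can only be sampled, the algorithm takes time $\tO(mH^3/\eps^2)$ for every $0<\eps\le H$. For weakly communicating average-cost MDPs with a known bound $B\geq1$ on the span of the optimal bias, it takes time $\tO(mB/\eps^2)$. In both cases it stores $\tO(m)$ numbers, and its running time matches the known lower bound on the number of samples up to logarithmic factors.

The algorithm also handles the free edges of PageRank Optimization without turning them into actions. On a graph with $n$ nodes, $N$ edges and zapping probability $c$, in which a constant fraction of the edges leaving each node is fixed, PageRank is optimized to high accuracy in time $\tO(N+n/c)$, however many edges are free.
\end{abstract}

\section*{Introduction}

The \textit{PageRank} of a webpage measures how often a random surfer visits it \cite{BP98}. In \textit{PageRank Optimization} (PRO), some links, the \textit{free edges}, can be switched on or off, and one looks for the configuration that is most favorable to a given page or site. Cs\'aji, Jungers and Blondel \cite{CJB14} cast PRO as a \textit{Stochastic Shortest Path} problem (SSP), hence as a \textit{Markov Decision Process} (MDP), and deduced that linear programming solves it in polynomial time. On large graphs, one would like much more: an algorithm that costs little more than reading its input.

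This is what led Hollanders, Delvenne and Jungers \cite{HDJ11} to study \textit{Policy Iteration} (PI) on PRO. They described PRO and SSP in a common language, and they proposed that PRO is the easier of the two because its edges are switched independently, whereas the actions of an MDP are \textit{exclusive}. For general MDPs, PI takes exponential time \cite{Fea10}, even when transitions are deterministic \cite{ZY26}. In this paper we leave PI aside and consider the two underlying questions. When can these problems be solved in nearly linear time? And is a free edge really cheaper than an exclusive action?

Let us recall what is known. Consider a discounted MDP with $n$ states, $m$ actions in total, $N$ non-zero transitions, costs in $[0,1]$ and horizon $H=1/(1-\gamma)$. The notation $\tO$ hides polylogarithmic factors, including those in the inverse accuracy. \textit{Value Iteration} (VI) takes time $\tO(NH)$. Fercoq et al.\ \cite{FABG13} obtained the corresponding bound $\tO(N/c)$ for PRO with zapping probability $c$. By sampling transitions, Sidford et al.\ \cite{SWWY18} separated the size from the horizon and reached $\tO(N+mH^3)$. Jin, Karmarkar, Sidford and Wang \cite{JKSW24} improved this to $\tO(N+mH^2)$, which is the closest earlier result to ours. Interior point methods depend only logarithmically on $H$, but take time $\tO(mn+n^{2.5})$ \cite{BLL21} or rely on fast matrix multiplication. Approximate solvers are also a building block of recent exact algorithms \cite{GST26}.

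A related gap appears when transitions can only be sampled. Up to logarithms, $mH^3/\eps^2$ samples are necessary \cite{AMK13,FYY19} and sufficient \cite{LWC20} to find an $\eps$-optimal policy, for all $\eps$ up to the order of $H$. The method of \cite{LWC20}, however, stores an empirical MDP that remains to be solved. Algorithms whose running time matches the sample bound were known for $\eps\le1$ \cite{SWW18}, and then for $\eps\le\sqrt H$ \cite{JKSW24}. For average costs, with an optimal bias of span at most $B$, the optimal number of samples is $mB/\eps^2$ \cite{WWY22,ZC24}, again by way of an empirical MDP. The methods of \cite{ZX23,LBC25}, which do not store one, use $\tO(mB^2/\eps^2)$ samples.

We obtain the following results with a single randomized algorithm.
\begin{itemize}
\item Discounted MDPs are solved to high accuracy in time $\tO(N+mH)$. So are SSPs with costs in $[0,1]$, if $H$ is a known bound on the expected number of steps of every policy. The range of horizons solvable in nearly linear time thus grows from $H\le\sqrt{N/m}$ to $H\le N/m$.
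\item With sampling access, time $\tO(mH^3/\eps^2)$ suffices for every $\eps\le H$. Time $\tO(mB/\eps^2)$ suffices for weakly communicating average-cost MDPs when $B\ge1$ is known. The memory is $\tO(m)$. This closes both of the gaps above.
\item If a constant fraction of the edges leaving each node is fixed, PRO is solved to high accuracy in time $\tO(N+n/c)$. Given adjacency arrays, a rule that describes a configuration with additive error $\eps$ is found in time $\tO(n/(c\eps^2))$.
\end{itemize}
The last bound does not depend on the number of free edges, whereas the sampling lower bound is proportional to the number of exclusive actions. In this sense the intuition of \cite{HDJ11} is correct. We make no claim about their conjecture on the number of iterations of PI. Note also that our bounds remain linear in the horizon, so they do not improve on VI when all degrees are bounded.

The algorithm raises the value of each state by a fixed step whenever it can certify that this is safe. It keeps its certificates up to date by sampling their variation over dyadic windows of time. Variance reduction and increasing underestimates come from \cite{SWWY18,SWW18}, and the use of small steps together with sampled increments comes from \cite{JKSW24}. Dyadic windows are in the spirit of multilevel Monte Carlo \cite{Gil08}. The main new ingredient is an inequality in the style of the total variance bound of \cite{AMK13}. It controls the difference of two arbitrary iterates, along every policy at once, and also on the edges that the policy switches off. We combine it with a margin of error that each action adapts to its own past variance.

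Section~\ref{sec:def} sets up the model. Section~\ref{sec:comp} proves the inequality. Section~\ref{sec:alg} describes and analyzes the algorithm, and Section~\ref{sec:cases} applies it to discounted MDPs, average-cost MDPs and PageRank.

\section{Definitions}\label{sec:def}

We use a version of the Generalized PageRank Optimization problem of \cite{HDJ11} in which exclusive actions and free edges coexist.

\textbf{Instances. } There is a finite set $\S$ of \textit{states} and an absorbing \textit{target} $\tau\notin\S$. Each state $s$ has its own non-empty finite set $\U_s$ of \textit{actions}. Each action $a$ has its own finite set $\E_a$ of \textit{edges}. An edge $e$ has a head $u_e\in\S\cup\{\tau\}$, a weight $w_e>0$ and a real cost $\kappa_e$, and it is either \textit{fixed} or \textit{free}. Every action has at least one fixed edge, and we scale its weights so that its fixed edges have total weight $1$. We write $m$ for the total number of actions and set
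\[
N=\sum_a|\E_a|,\qquad \rho_a=\sum_{e\in\E_a}w_e\ \ge1,\qquad R=\sum_a\rho_a .
\]
We call $R$ the effective number of \textit{choices}.

\textbf{Policies. } In each state $s$, a \textit{policy} $\mu$ selects one action $a=\mu(s)$ and a set $\E^\mu_s\subseteq\E_a$ of \textit{active} edges, which contains all the fixed edges of $a$. Let $W^\mu_s\ge1$ be the total weight of $\E_s^\mu$. From $s$, the walk follows $e\in\E^\mu_s$ with probability $w_e/W^\mu_s$ and pays $\kappa_e$. We write $P^\mu$ for its transition matrix restricted to $\S$.

The policy is \textit{proper} if $\tau$ is reached almost surely from every state. In that case, $V^\mu_s$ and $H^\mu_s$ denote the expected total cost and the expected number of steps from $s$. When all policies are proper, we set $V^*_s=\min_\mu V_s^\mu$, and we call $\mu$ \textit{$\eps$-optimal} if $V^\mu\le V^*+\eps$. Inequalities, squares and absolute values of vectors are understood entrywise.

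Every vector $V\in\mathbb R^{\S}$ is extended by $V_\tau=0$. Its \textit{residual} under $\mu$ is
\[
r^\mu_s(V)=\frac1{W^\mu_s}\sum_{e\in\E^\mu_s}w_e\,(\kappa_e+V_{u_e}-V_s).
\]
A \textit{traffic} for $\mu$ is a vector $x\ge0$ such that $x^\top P^\mu\le x^\top$. Stationary distributions are traffics. If $\mu$ is proper, so is the vector $x$ of expected numbers of visits from a state $s$, and it satisfies
\begin{equation}\label{eq:visits}
\|x\|_1=H^\mu_s,\qquad x^\top r^\mu(V)=V^\mu_s-V_s\quad\text{for all }V.
\end{equation}

\textbf{Subsolutions. } For $a\in\U_s$, $e\in\E_a$ and a real number $z$, define
\[
y_e(z,V)=\begin{cases}\kappa_e+V_{u_e}-z&\text{if $e$ is fixed,}\\
\min\{\kappa_e+V_{u_e}-z,\,0\}&\text{if $e$ is free,}\end{cases}
\qquad G_a(z,V)=\sum_{e\in\E_a}w_e\,y_e(z,V).
\]
The minimum expresses the threshold rule of \cite{CJB14,FABG13}: a free edge is worth activating when it leads to a value below $z$. We abbreviate $y_e(V)=y_e(V_s,V)$ and $G_a(V)=G_a(V_s,V)$. The function $G_a(z,V)$ is concave in $z$ and non-decreasing in $V$. Comparing edge by edge also gives
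\begin{equation}\label{eq:shift}
G_a(z+t,V')\le G_a(z,V)\qquad\text{if }t\ge0\text{ and }V'\le V+t.
\end{equation}
If $a=\mu(s)$, then $y_e(V)\le\kappa_e+V_{u_e}-V_s$ on active edges and $y_e(V)\le0$ on the others. Hence
\begin{equation}\label{eq:inactive}
G_a(V)+\sum_{e\in\E_a\setminus\E^\mu_s}w_e\,|y_e(V)|\ \le\ W^\mu_s\,r^\mu_s(V).
\end{equation}
We call $V$ a \textit{subsolution} if $G_a(V)\ge0$ for every action $a$. By \eqref{eq:inactive}, a subsolution has non-negative residuals under every policy. By \eqref{eq:visits}, it satisfies $V\le V^\mu$ for every proper $\mu$. If all costs are non-negative, $V=0$ is a subsolution.

\textbf{Remarks.}
\begin{enumerate}
\item An ordinary SSP is an instance without free edges, and then $R=m$. If fixed edges carry at least a fraction $\alpha$ of the weight of each action, then $R\le m/\alpha$, whatever the number of free edges.
\item It is observed in \cite{HDJ11} that a very light fixed edge imitates an exclusivity constraint. This is exactly the situation in which $\rho_a$ is large.
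\item We count arithmetic operations at unit cost. To \textit{draw} an edge of $a$ is to pick $e$ with probability $w_e/\rho_a$ and read its head, cost and type. A draw takes constant time, either by assumption or after $O(N)$ preprocessing with the alias method.
\item Throughout, $\delta\in(0,1)$ is the allowed probability of error. The notation $\tO$ hides a fixed power of the logarithms of the parameters in the statement at hand, including $1/\eps$ and $1/\delta$.
\end{enumerate}

\section{Comparison between two subsolutions}\label{sec:comp}

The number of draws needed to estimate $G_a(V')-G_a(V)$ is governed by the \textit{energy}
\[
Q_a(V,V')=\sum_{e\in\E_a}w_e\,\bigl(y_e(V')-y_e(V)\bigr)^2 .
\]
Individual actions may have a large energy. The next theorem shows that a policy cannot meet much energy unless it also has large residuals.

\begin{thm}\label{thm:energy}
Let $V\le V'\le V+t$. Assume that $V$ and $V'$ are subsolutions, or that there are no free edges. Then, for every policy $\mu$ and every traffic $x$ for $\mu$,
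\[
\sum_{s\in\S}\frac{x_s}{W^\mu_s}\,Q_{\mu(s)}(V,V')\ \le\ 3t\;x^\top\bigl(|r^\mu(V)|+|r^\mu(V')|\bigr).
\]
\end{thm}

\begin{proof}
We drop the superscript $\mu$. Let $\Delta=V'-V$ and $d_e=y_e(V')-y_e(V)$. All entries of $\Delta$, including $\Delta_\tau=0$, lie in $[0,t]$. So an edge $e$ leaving $s$ satisfies $|d_e|\le|\Delta_{u_e}-\Delta_s|\le t$.

\textbf{\textsc{Active edges. }} Expanding the square gives
\[
\frac1{W_s}\sum_{e\text{ active at }s}w_e(\Delta_{u_e}-\Delta_s)^2
=(P\Delta^2)_s-\Delta_s^2+2\Delta_s\bigl(\Delta_s-(P\Delta)_s\bigr).
\]
Since $x$ is a traffic, $x^\top(P\Delta^2-\Delta^2)\le0$. Moreover, $\Delta-P\Delta=r(V)-r(V')$. The active edges therefore contribute at most $2t\,x^\top(|r(V)|+|r(V')|)$.

\textbf{\textsc{Inactive edges. }} If there are any, then $V$ and $V'$ are subsolutions. We have $d_e^2\le t(|y_e(V)|+|y_e(V')|)$, and \eqref{eq:inactive} yields
\[
\frac1{W_s}\sum_{e\in\E_{\mu(s)}\text{ inactive}}w_e\,d_e^2\ \le\ t\bigl(r_s(V)+r_s(V')\bigr).
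\]
Multiplying by $x_s$ and summing over $s$ completes the proof.
\end{proof}

The theorem is deterministic and holds for all policies simultaneously. We may therefore apply it to a policy that depends on all the random choices of an algorithm.

\section{Applying sampling to Value Iteration}\label{sec:alg}

The algorithm runs for $T$ rounds. In each round, the value of a state either stays put or goes up by one notch $\lambda$, so we call it \textit{Ratchet Iteration} (RI). Set
\[
J=\lceil\log_2T\rceil,\qquad \Lambda=\ln(10mT/\delta).
\]
A \textit{window} is an interval $I=(k-\beta,k]$ where $1\le k<T$ and $\beta$ is a power of two that divides $k$. There are fewer than $2T$ windows, and their lengths sum to at most $TJ$. The binary expansion of $k<T$ partitions $(0,k]$ into a set $\mathcal I(k)$ of at most $J$ windows, with $\mathcal I(0)=\emptyset$. Each of them is the latest window of its length to have ended by time $k$.

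Given numbers $X_e$ for $e\in\E_a$, let $\Est_a(X_e;K)$ be the average of $\rho_aX_e$ over $\lceil K\rceil$ fresh independent draws. It is an unbiased estimate of $\sum_e w_eX_e$. The number $X_e$ is only evaluated on the edges that are drawn.

\begin{algorithm}[ht]
\caption{\textsc{Ratchet Iteration}}
\begin{algorithmic}[1]
\REQUIRE A vector $V^0$, the numbers $G_a(V^0)$, a step $\lambda>0$, integers $T\ge2$ and $q\ge1$.
\STATE $b_a\leftarrow\lambda$ for every action $a$.
\FOR{$k=0,\dots,T-1$}
 \FOR{every state $s$ and every $a\in\U_s$}
  \FOR{every window $I=(k-\beta,k]$, writing $d_e=y_e(V^k)-y_e(V^{k-\beta})$}
   \STATE $\widehat Q\leftarrow2\beta\lambda^2+2\Est_a(d_e^2;\,10\rho_a\beta\Lambda)$.
   \STATE $b_a\leftarrow\bigl(b_a^2+\widehat Q/(qT)\bigr)^{1/2}$.
   \STATE $Z_{a,I}\leftarrow\Est_a\bigl(d_e;\,2\rho_a\Lambda J^2(\beta+\widehat Q/b_a^2)\bigr)$.
  \ENDFOR
  \STATE $\widehat G\leftarrow G_a(V^0)+\sum_{I\in\mathcal I(k)}Z_{a,I}$.
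  \STATE $\widehat D\leftarrow2\Est_a\bigl(y_e(V^k)-y_e(V^k_s+\lambda,V^k);\,10\rho_a\Lambda\bigr)$.
  \STATE Say that $a$ \textit{blocks} $s$ if $\widehat G-b_a<\widehat D$.
 \ENDFOR
 \STATE For every blocked $s$, set $V^{k+1}_s\leftarrow V^k_s$ and let $\mu(s)$ be an action that blocks it.
 \STATE \textit{Raise} every other state: $V^{k+1}_s\leftarrow V^k_s+\lambda$.
\ENDFOR
\STATE If some state was never blocked, stop without a policy.
\RETURN $V^T$ and $\mu$, where a free edge $e$ of $\mu(s)$ is active iff $\kappa_e+V^T_{u_e}<V^T_s+4\lambda$.
\end{algorithmic}
\end{algorithm}

In words, $\widehat G$ estimates the slack of action $a$, $\widehat D$ bounds the slack that a raise would consume, and $b_a$ is a safety margin. Errors do not pile up over the rounds, because estimates on short windows are discarded once a longer window covers them. An action that sees much energy widens its margin, and so stays within its budget of draws. Theorem~\ref{thm:energy} will show that these wide margins do little harm.

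\begin{thm}\label{thm:RI}
RI performs $\tO(RqT)$ operations and draws, and it stores $O(mJ)$ numbers. With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
\item[(i)] If $s$ is raised in round $k$, then every $a\in\U_s$ satisfies $G_a(V^k_s+\lambda,V^k)\ge0$, and $G_a(V^l)\ge0$ for all $l>k$. If $V^0$ is a subsolution, then so is every $V^k$.
\item[(ii)] Assume that $V^0$ is a subsolution or that there are no free edges. If RI returns a policy $\mu$, then every traffic $x$ for $\mu$ satisfies
\[
x^\top r^\mu(V^T)\le13\sqrt J\,\lambda\|x\|_1+\frac{5\sqrt J}{q}\,\Gamma,
\qquad\text{where }\ \Gamma=\max_{0\le k\le T}x^\top|r^\mu(V^k)|.
\]
\end{enumerate}
\end{thm}

\begin{proof}
For a window $I=(k-\beta,k]$, write $Q_{a,I}=Q_a(V^{k-\beta},V^k)$. By construction, $V^{k-\beta}\le V^k\le V^{k-\beta}+\beta\lambda$, and hence $|d_e|\le\beta\lambda$. We bound the cost first, then the sampling errors, and we finally prove (i) and (ii).

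\textit{\textbf{Claim 1:} the bounds on time and memory always hold.} Fix an action $a$. We always have $\widehat Q\le4\rho_a\beta^2\lambda^2\le4\rho_aT\beta\lambda^2$, so $b_a^2/\lambda^2\le1+4\rho_aTJ$ throughout. When the margin goes from $b$ to $b'$,
\[
\widehat Q/b'^2=qT\,(1-b^2/b'^2)\le qT\ln(b'^2/b^2).
\]
The terms $\widehat Q/b_a^2$ thus sum to at most $qT\ln(1+4\rho_aTJ)$ over all windows, while the terms $\beta$ sum to at most $TJ$. So action $a$ uses $\tO(\rho_aqT)$ draws. The remaining work is $O(mJ)$ per round. For each length $\beta$, it is enough to store the latest estimate $Z_{a,I}$ of each action and the vector $V^k$ at the last two multiples of $\beta$.

\textit{\textbf{Claim 2:} with probability at least $1-\delta$, all estimates satisfy, when they are computed,}
\begin{gather}
Q_{a,I}+\beta\lambda^2\le\widehat Q\le3(Q_{a,I}+\beta\lambda^2),\label{eq:Q}\\
\bigl|Z_{a,I}-G_a(V^k)+G_a(V^{k-\beta})\bigr|\le b_a/J,\label{eq:Z}\\
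D\le\widehat D\le3D,\qquad\text{where }D=G_a(V^k)-G_a(V^k_s+\lambda,V^k).\label{eq:D}
\end{gather}
Each estimate uses fresh draws, so we may condition on everything that precedes it. We use Bernstein's inequality: the average of $K$ independent copies of a variable that has variance at most $\sigma^2$, and stays within $L$ of its mean, deviates from that mean by more than $t$ with probability at most $2\exp(-Kt^2/(2\sigma^2+2Lt/3))$. In particular, if the variable lies in $[0,L]$ and has mean at most $z$, then $K\ge10\Lambda L/z$ copies give an error of at most $z/2$, except with probability $2e^{-\Lambda}$.

For \eqref{eq:Q}, apply this with $L=\rho_a\beta^2\lambda^2$ and $z=Q_{a,I}+\beta\lambda^2$. For \eqref{eq:D}, take $L=\rho_a\lambda$ and $z=D$. Here $D\ge\lambda$, because the fixed edges have total weight $1$. For \eqref{eq:Z}, use the general form with $\sigma^2=\rho_aQ_{a,I}$, $L=2\rho_a\beta\lambda$ and $t=b_a/J$. The probability of error is at most $2e^{-\Lambda}$ as soon as
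\[
K\ge\Lambda\Bigl(\frac{2\rho_aQ_{a,I}J^2}{b_a^2}+\frac{4\rho_a\beta\lambda J}{3b_a}\Bigr).
\]
This holds when \eqref{eq:Q} does, since $b_a\ge\lambda$. There are at most $5mT$ estimates, and a union bound proves the claim.

From now on we assume \eqref{eq:Q}--\eqref{eq:D}. Margins never decrease and $|\mathcal I(k)|\le J$, so in every round
\begin{equation}\label{eq:G}
|\widehat G-G_a(V^k)|\le b_a.
\end{equation}

\textit{\textbf{Claim 3:} statement (i) holds.} If $s$ is raised in round $k$, then every $a\in\U_s$ satisfies $G_a(V^k)\ge\widehat G-b_a\ge\widehat D\ge D$. This says that $G_a(V^k_s+\lambda,V^k)\ge0$, and monotonicity in $V$ gives $G_a(V^{k+1})\ge0$. In a round $l$ in which $s$ is not raised, monotonicity gives $G_a(V^{l+1})\ge G_a(V^l)$. Both parts of (i) follow.

In the rest of the proof, RI returns $\mu$, and $b_a$ denotes the final value of the margin.

\textit{\textbf{Claim 4:} every state satisfies $r^\mu_s(V^T)\le4\lambda+2b_{\mu(s)}/W^\mu_s$.} Let $k$ be the last round in which $s$ is blocked, and let $a=\mu(s)$. By \eqref{eq:D} and \eqref{eq:G}, we have $G_a(V^k)\le2b_a+3D$. Concavity in $z$ then gives
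\[
G_a(V^k_s+3\lambda,V^k)\le G_a(V^k)-3D\le2b_a.
\]
Let $t=(T-k)\lambda$. We have $V^T\le V^k+t$. Since $s$ is raised in all later rounds, we also have $V^T_s=V^k_s+t-\lambda$. By \eqref{eq:shift}, it follows that $G_a(V^T_s+4\lambda,V^T)\le2b_a$. By the choice of the active edges, the left-hand side equals $W^\mu_s(r^\mu_s(V^T)-4\lambda)$.

\textit{\textbf{Claim 5:} statement (ii) holds.} Let $\overline Q_a=\sum_IQ_{a,I}$, the sum being over all windows. By \eqref{eq:Q},
\[
b_a^2\le\lambda^2+\frac{3(\overline Q_a+TJ\lambda^2)}{qT}\le4J\lambda^2+\frac{3\overline Q_a}{qT}.
\]
By (i), Theorem~\ref{thm:energy} applies to each window with $t=\beta\lambda$. Summing over the windows gives
\[
\sum_s\frac{x_s}{W^\mu_s}\,\overline Q_{\mu(s)}\le6TJ\lambda\Gamma.
\]
Set $A_1=\sqrt J\lambda\|x\|_1$ and $A_2=\sqrt J\,\Gamma/q$. Using $W_s^\mu\ge1$ and the Cauchy--Schwarz inequality, we get
\[
\sum_s\frac{x_s}{W^\mu_s}\,b_{\mu(s)}
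\le2A_1+\Bigl(\|x\|_1\cdot\frac3{qT}\cdot6TJ\lambda\Gamma\Bigr)^{1/2}
=2A_1+\sqrt{18A_1A_2}.
\]
Claim 4 now yields $x^\top r^\mu(V^T)\le8A_1+2\sqrt{18A_1A_2}\le13A_1+5A_2$.
\end{proof}

We next choose the parameters so that one run shrinks the distance to the optimum by a prescribed factor.

\begin{thm}\label{thm:gap}
Assume that all policies are proper. We are given $\eta\in(0,1]$, a subsolution $V^0$, the numbers $G_a(V^0)$, and numbers $M>0$ and $H\ge1$ such that $V^*\le V^0+M$ and
\begin{equation}\label{eq:H}
H^\mu_s\le H\Bigl(1+\frac{V^\mu_s-V^*_s}{M}\Bigr)\qquad\text{for all }\mu\text{ and }s.
\end{equation}
Then, in time $\tO(RH/\eta^2)$ and with probability at least $1-\delta$, RI returns a subsolution $V$ and a policy $\mu$ such that $V\le V^*\le V^\mu\le V+\eta M$.
\end{thm}

\begin{proof}
Let $T\geq2$ be the smallest integer with $T-1\ge52\sqrt{\lceil\log_2T\rceil}\,H/\eta$. Set $\lambda=M/(T-1)$ and $q=\lceil20\sqrt J/\eta\rceil$. Then $qT=\tO(H/\eta^2)$, which gives the running time.

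Assume that (i) and (ii) of Theorem~\ref{thm:RI} hold. All iterates are subsolutions, so $V^T\le V^*\le V^0+M$. Each state is thus raised at most $T-1$ times. It is therefore blocked at least once, and RI returns a policy $\mu$.

Fix $s$, let $x$ count the expected visits from $s$ under $\mu$, and let $\xi=V^\mu_s-V^T_s$. Residuals of subsolutions are non-negative, so \eqref{eq:visits} gives $\Gamma=V^\mu_s-V^0_s\le\xi+M$. By \eqref{eq:H}, $\|x\|_1\le H(\xi+M)/M$. Hence (ii) implies
\[
\xi\le\Bigl(\frac{13\sqrt JH}{T-1}+\frac{5\sqrt J}q\Bigr)(\xi+M)\le\frac\eta2\,(\xi+M),
\]
and so $\xi\le\eta M$.
\end{proof}

Repeating this step gives our main bound. The whole instance is read only once per repetition.

\begin{thm}\label{thm:main}
Assume that all policies are proper, and that we know a number $H\geq1$ for which one of the following holds:
\begin{enumerate}
\item[(a)] all costs lie in $[0,1]$, and $H^\mu\le H$ for every policy $\mu$;
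\item[(b)] all costs equal $1$, and $V^*\le H$.
\end{enumerate}
Then, for every $\eps\in(0,1]$, an $\eps$-optimal policy can be found with probability at least $1-\delta$ in time
\[
O\bigl(N\log(2H/\eps)\bigr)+\tO(RH).
\]
\end{thm}

\begin{proof}
In both cases, $0$ is a subsolution and $V^*\le H$. Condition \eqref{eq:H} holds for every $M\le H$. This is clear in case (a). In case (b), it follows from $H^\mu_s=V^\mu_s\le H+(V^\mu_s-V^*_s)$.

Start from $V^0=0$ and $M=H$. Compute all the numbers $G_a(V^0)$ in time $O(N)$, and apply Theorem~\ref{thm:gap} with $\eta=1/2$. Replace $V^0$ by the subsolution obtained, halve $M$, and repeat. After $p=\lceil\log_2(2H/\eps)\rceil$ runs, each with probability of error $\delta/p$, the policy is $\eps$-optimal. Listing its active edges takes time $O(N)$.
\end{proof}

\section{Particular cases}\label{sec:cases}

We begin with ordinary MDPs, in which action $a$ has a known cost $\kappa_a\in[0,1]$ and a distribution $P_a$ for the next state. \textit{Sampling access} means that the $P_a$ are not given, but that we can draw from each of them in constant time.

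\begin{thm}\label{thm:disc}
Consider an MDP with $m$ actions in total, costs in $[0,1]$ and discount factor $\gamma\in(0,1)$, and let $H=1/(1-\gamma)$. With probability at least $1-\delta$, an $\eps$-optimal policy can be found
\begin{enumerate}
\item[(a)] in time $\tO(N+mH)$ for $0<\eps\le1$, if the $N$ non-zero transition probabilities are given;
\item[(b)] in time $\tO(mH^3/\eps^2)$ and with memory $\tO(m)$ for $0<\eps\le H$, under sampling access.
\end{enumerate}
\end{thm}

\begin{proof}
Give action $a$ a fixed edge of weight $\gamma P_a(u)$ to each successor $u$, and a fixed edge of weight $1-\gamma$ to $\tau$, all of cost $\kappa_a$. Then $V^\mu$ is the discounted cost of $\mu$, $H_s^\mu=H$ and $R=m$. Part (a) follows from Theorem~\ref{thm:main}. For (b), an edge is drawn with one coin toss and at most one sample from $P_a$, and the numbers $G_a(0)=\kappa_a$ are known. Apply Theorem~\ref{thm:gap} once, with $V^0=0$, $M=H$ and $\eta=\eps/H$.
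\end{proof}

We now turn to the long-run average cost. In a weakly communicating MDP, the optimal average cost $g^*$ does not depend on the starting state, and the optimal bias $h$ satisfies
\begin{equation}\label{eq:avg}
g^*+h_s=\min_{a\in\U_s}\,(\kappa_a+P_ah)\qquad\text{for all }s,
\end{equation}
where $P_ah=\sum_uP_a(u)h_u$ \cite{Put94}. RI applies directly, with no need for a discount factor.

\begin{thm}\label{thm:avg}
Consider a weakly communicating MDP with $m$ actions in total and costs in $[0,1]$, under sampling access. Assume that we know $B\ge1$ such that $\max h-\min h\le B$, and let $\eps\in(0,1]$. In time $\tO(mB/\eps^2)$ and with memory $\tO(m)$, one can find with probability at least $1-\delta$ a policy whose average cost from every state is at most $g^*+\eps$.
\end{thm}

\begin{proof}
Given a guess $g\in[0,1]$, give action $a$ a fixed edge of weight $P_a(u)$ and cost $\kappa_a-g$ to each successor $u$. No edge leads to $\tau$, which Theorem~\ref{thm:RI} allows. Run RI from $V^0=0$, for which $G_a(0)=\kappa_a-g$. Take the smallest $T\ge2$ with $T-1\ge52\sqrt{\lceil\log_2T\rceil}\,B/\eps$, and set $\lambda=B/(T-1)$ and $q=\lceil60\sqrt J/\eps\rceil$. The run takes time $\tO(mB/\eps^2)$. Assume that (i) and (ii) hold.

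\textit{\textbf{Claim 1:} if $g\ge g^*$, then RI returns a policy.} Shift $h$ so that $0\le h\le B$. We show by induction that $V^k\le h$. If $s$ is raised in round $k$, then (i) and \eqref{eq:avg} give
\[
V^{k+1}_s\le\min_{a\in\U_s}(\kappa_a-g+P_aV^k)\le\min_{a\in\U_s}(\kappa_a-g^*+P_ah)=h_s.
\]
So each state is raised at most $B/\lambda=T-1$ times, and is blocked at least once.

\textit{\textbf{Claim 2:} if RI returns $\mu$, then its average cost from every state is at most $g+\eps/2$.} The average cost from a given state equals $\bar g=\sum_sx_s\kappa_{\mu(s)}$ for some stationary distribution $x$ of $P^\mu$. By stationarity, $x^\top r^\mu(V)=\bar g-g\le1$ for every $V$. If $s$ has been raised before round $k$, then $r^\mu_s(V^k)\ge0$ by (i). Otherwise $V^k_s=0$, and $r^\mu_s(V^k)\ge-1$ because $V^k\ge0$. In both cases $|r^\mu_s(V^k)|\le r^\mu_s(V^k)+2$, so $\Gamma\le3$. By (ii),
\[
\bar g-g\le13\sqrt J\lambda+15\sqrt J/q\le\eps/2.
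\]

We conclude by bisection. We maintain numbers $g_-\le g^*$ and $g_+$, together with a policy of average cost at most $g_++\eps/2$. Initially $g_-=0$, $g_+=1$ and the policy is arbitrary. Run RI with $g=(g_-+g_+)/2$. If it returns a policy, keep that policy and set $g_+=g$. Otherwise set $g_-=g$. The two claims preserve the invariant. After $p=\lceil\log_2(2/\eps)\rceil$ runs, each with probability of error $\delta/p$, we have $g_+\le g^*+\eps/2$.
\end{proof}

We finally come back to PageRank. Let $\G$ be a directed graph with $n$ nodes and $N$ edges, $f$ of which are free. Node $i$ has $\deg_i\ge1$ outgoing edges, $\mathrm{fix}_i$ of which are fixed. A configuration must keep at least one edge active at each node, and the surfer follows a uniformly random active edge. With \textit{zapping}, the surfer instead restarts with probability $c$ at each step, from a given distribution $z$. We write $\pi$ for the PageRank vector and set
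\[
R_\G=\sum_{i=1}^n\frac{\deg_i}{\max\{\mathrm{fix}_i,1\}}.
\]
We always have $R_\G\le n+f$. If at least a fraction $\alpha$ of the edges leaving each node is fixed, then $R_\G\le n/\alpha$.

\begin{thm}\label{thm:PRO}
Let $\eps\in(0,1]$. Each of the following can be done with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Given a zapping probability $c\in(0,1)$ and scores $\theta\in[0,1]^n$, find in time $\tO(N+R_\G/c)$ a configuration that maximizes (or minimizes) $\theta^\top\pi$ up to an additive error $\eps$.
\item[(b)] Reach the same guarantee in time $\tO(R_\G/(c\eps^2))$, given the numbers $\deg_i$ and $\mathrm{fix}_i$ and constant-time access to the $j$-th edge of each node. The configuration is then described by $O(n)$ numbers, from which the status of any edge follows in constant time.
\item[(c)] Without zapping, assume that a node $v$ can be reached from every node in every configuration. Assume also that we know a bound $H$ on the optimal expected times to reach $v$ and to return to it. Find in time $\tO(N+R_\G H)$ a configuration in which the PageRank of $v$ is within a factor $1+\eps$ of its maximum.
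\end{enumerate}
\end{thm}

\begin{proof}
We first encode the choice of a link at node $i$. If $\mathrm{fix}_i\ge1$, we use a single action that contains all the outgoing edges, each of weight $1/\mathrm{fix}_i$. If $\mathrm{fix}_i=0$, we use one action for each outgoing edge, in which that edge is fixed. As noted in \cite{CJB14}, this restriction to one edge leaves the optimal values unchanged: an average is never below its smallest term, so the Bellman equation is the same. These actions have $\sum_a\rho_a=R_\G$.

\textit{\textbf{Case 1:} with zapping.} Replacing $\theta$ by $1-\theta$ if needed, we may assume that we minimize. Create two states $i$ and $i'$ for each node. State $i$ has one action with two fixed edges of cost $\theta_i$: one of weight $c$ to $\tau$, and one of weight $1-c$ to $i'$. State $i'$ chooses a link $(i,j)$ as above and moves to state $j$ at no cost. Then $R=n+R_\G\le2R_\G$, and every policy satisfies $H^\mu\le2/c$ and $V^\mu\le1/c$.

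If $P$ is the link matrix of the configuration $\mu$, then $\pi^\top=c\,z^\top\sum_{t\ge0}(1-c)^tP^t$. Therefore $\theta^\top\pi=c\sum_iz_iV^\mu_i$, and an $(\eps/c)$-optimal policy is enough. Part (a) follows from Theorem~\ref{thm:main}(a). For (b), observe that $G_a(0)$ equals $\theta_i$ at state $i$ and $0$ at state $i'$, so it is known without reading the graph. Apply Theorem~\ref{thm:gap} with $V^0=0$, $M=1/c$, $H=2/c$ and $\eta=\eps$. The vector $V^T$ and the actions $\mu(s)$ describe the configuration.

\textit{\textbf{Case 2:} without zapping.} As in \cite{CJB14,HDJ11}, use one state for each node, give every edge cost $1$, and redirect to $\tau$ the edges that enter $v$. All policies are proper. The number $V^\mu_v\ge1$ is the expected return time to $v$, so the PageRank of $v$ is $1/V^\mu_v$. Part (c) follows from Theorem~\ref{thm:main}(b).
\end{proof}

With uniform zapping, every PageRank is at least $c/n$. Applying (a) with accuracy $\eps c/n$ thus optimizes the PageRank of a single page, or of any set of pages, within a factor $1+\eps$, still in time $\tO(N+R_\G/c)$.

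\end{document}
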